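# Universal Rates for Active Learning in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what each round of interaction is worth in active learning. The learner submits its $n$ label queries in $r$ batches and is judged by its universal, that is, distribution-dependent, learning curve. For every $r\ge2$ and every concept class we determine the optimal rate. There are exactly five possibilities: arbitrarily fast, $o(n^{-r})$, $n^{-r}$, $o(1/n)$, and arbitrarily slow. In particular, two rounds achieve $o(1/n)$ whenever any number of rounds does. Three of the four boundaries are drawn by known combinatorial trees. The remaining one cannot be drawn by any countable configuration of points: it depends on whether the class contains a copy of the thresholds on the continuum. We also determine when a single round beats the passive rate $1/n$, for a learner that knows the marginal. There are exactly two obstructions: the sign of $x-y$ over the reals, and the parity of the valuation of $x-y$ over the 2-adic integers.

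## 1 Introduction

Labels are usually ordered in batches. A laboratory runs many assays at once, and an annotation service returns many answers at once. The number of labels then measures the cost of learning, while the number of batches measures its duration.

Hanneke, Karbasi, Moran and Velegkas (2024) characterized the learning curves of active learners that may wait for each answer before asking the next question. They work with *universal* rates, where a learner has rate $R$ if

$$(\forall \text{ realizable } \mathrm P)\ (\exists C,c>0)\ (\forall n)\qquad \mathbb E[\mathrm{er}(\hat h_n)]\le C R(cn).$$

They found four regimes: arbitrarily fast, $e^{-n}$, $o(1/n)$, and arbitrarily slow. Their algorithms use interaction very differently. The first needs one batch, the second is fully sequential, and the third samples, infers labels, and then runs a tournament. We determine how much of this interaction is necessary, and what becomes of each regime when the number of rounds is fixed.

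### 1.1 Related Work

**Universal Rates.** The framework and the passive trichotomy are due to Bousquet et al. (2021). Hanneke et al. (2022) treated arbitrary binary queries. Hanneke et al. (2024), the closest work to ours, treated label queries. For VC classes, the $o(1/n)$ phenomenon was found by Balcan et al. (2010) with a known marginal. Hanneke (2012) removed that assumption with a three-stage algorithm.

**Batch Active Learning.** The rate $n^{-r}$ for locating a threshold in $r$ rounds is folklore. Gentile et al. (2022) analyze batch learners under noise. Black et al. (2026) study a round-aware version of the CAL algorithm (Cohn et al., 1994) for box partitions. We know of no earlier classification of universal rates by the number of rounds.

**Borrowed Tools.** Majority classes, and the device of trying every labeling of an unlabeled block, come from Hanneke et al. (2022, 2024). Our bounds on disagreement regions in terms of the star number follow Hanneke and Yang (2015) and Hanneke (2016). Lemma 4.1 adapts the shattering argument of Hanneke (2012), with counts of labelings in place of shattering probabilities.

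### 1.2 Formal Setting

**Learning Model.** The domain $\mathcal X$ is Polish, and $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$ into $\{0,1\}$. A distribution $\mathrm P$ is *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. We write $\mu$ for its marginal and $K_\mu$ for the closure of $\mathbb H$ in $L_1(\mu)$. Realizability means that the labels are given by some $f\in K_\mu$. Finite samples are then almost surely consistent with $\mathbb H$.

**Rounds.** An *$r$-round learner* with budget $n$ sees a pool of $u(n)$ i.i.d. unlabeled points, where $u$ is fixed in advance. It queries at most $n$ of them in $r$ batches. Each batch depends only on the pool and on the answers to earlier batches. Learners are universally measurable.

To *draw* $k\le n$ points from a region $D$, the learner takes the first $k$ points that lie in $D$ from a fresh block of $n^{r+3}$ pool points. The draw is *short* if there are fewer than $k$. When $\mu(D)\ge n^{-r-1}$ and $n\ge2$, this has probability at most $e^{-n^2/8}$. In our algorithms a short draw costs at most $\mu(D)$ in error. We therefore analyze draws as i.i.d. samples from $\mu(\cdot\mid D)$ and add $O(n^{-r-1})$ to the expected error per draw.

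**Learning Rates.** The class *requires* rate $R$ if every learner has a realizable distribution and constants $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ infinitely often. The *optimal rate is $R$* if $R$ is both achievable and required. The *optimal rate is $o(R)$* if one learner has expected error $o(R(n))$ on every realizable distribution, while every fixed rate $R'=o(R)$ is required. *Arbitrarily fast* means that every positive rate tending to zero is achievable, and *arbitrarily slow* means that every such rate is required.

**Combinatorial Measures.** Consider infinite trees whose nodes carry tuples of points and whose edges carry labelings of the parent's tuple. Every finite path from the root must be consistent with $\mathbb H$.

- In a *Littlestone tree*, each node has one point, and its edges carry both labels.
- In a *star tree*, a node of depth $\ell$ has $\ell+1$ labeled points, and its edges carry the labelings obtained by flipping exactly one label.
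- In a *VCL tree*, a node of depth $\ell$ has $\ell+1$ points, and its edges carry all labelings.

An infinite VCL tree yields an infinite star tree, which in turn yields an infinite Littlestone tree.

We also need two model classes. The *thresholds* $\mathbb T$ are the functions $z\mapsto\mathbf 1[z\ge y]$ on $[0,1]$. The *dyadic parities* $\mathbb D$ are the functions
$$g_y(z)=|y\wedge z|\bmod 2,\qquad y,z\in\{0,1\}^{\mathbb N},$$
where $y\wedge z$ is the longest common prefix and $g_y(y)=0$. Thus $|y\wedge z|$ is the 2-adic valuation of $y-z$. Both domains carry the uniform measure.

**Definition 1.1 (Copy).** $\mathbb H$ *contains a copy* of $\mathbb T$ or $\mathbb D$ if there are a marginal $\mu$ and a measurable map $\pi$ from $\mathcal X$ to the model's domain such that $\pi$ sends $\mu$ to the uniform measure and $g\circ\pi\in K_\mu$ for every $g$ in the model class.

### 1.3 Main Results

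**Theorem 1.2.** *Fix $r\ge2$. Every class $\mathbb H$ falls under exactly one of the following cases for $r$-round learning.*

1. *It has no infinite Littlestone tree, and it admits arbitrarily fast rates.*
2. *It has an infinite Littlestone tree, no infinite star tree and no copy of $\mathbb T$, and its optimal rate is $o(n^{-r})$.*
3. *It has a copy of $\mathbb T$ but no infinite star tree, and its optimal rate is $n^{-r}$.*
4. *It has an infinite star tree but no infinite VCL tree, and its optimal rate is $o(1/n)$.*
5. *It has an infinite VCL tree, and it requires arbitrarily slow rates.*

*The rates in cases 1, 2, 3 and 5 also hold for $r=1$.*

With one round, the learner must choose all its queries before seeing any label. Our second result says exactly when this beats $1/n$, given the marginal.

**Theorem 1.3.** *If $\mathbb H$ has no infinite VCL tree, the following are equivalent.*

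- (a) *For every $\mu$, some one-round learner, allowed to depend on $\mu$, has expected error $o(1/n)$ for every $f\in K_\mu$.*
- (b) *$\mathbb H$ contains a copy of neither $\mathbb T$ nor $\mathbb D$.*

*If they fail, the optimal one-round rate is $1/n$, whether or not the marginal is known. Neither model class can be dropped from (b).*

### 1.4 Examples

Intervals on $\mathbb R$ have no infinite star tree, while halfspaces in $\mathbb R^2$ have one (Hanneke et al., 2024). Both contain a copy of $\mathbb T$. Intervals therefore have rate $n^{-r}$. Halfspaces have rate $1/n$ in one round and $o(1/n)$ in any larger number of rounds.

Thresholds on the domain $\mathbb R$ have optimal rate $n^{-r}$. Thresholds on the domain $\mathbb Q$ have optimal rate $o(n^{-r})$, since an atomic marginal carries no copy. Yet every countable set of reals order-embeds in $\mathbb Q$. Hence no condition that asks for countably many points with prescribed consistent labelings, as all three trees do, can separate cases 2 and 3.

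### 1.5 Comparison to Passive and Fully Adaptive Learning

The passive column below is from Bousquet et al. (2021), and the last column is from Hanneke et al. (2024).

| Case | Passive | $r\ge2$ rounds | Unlimited rounds |
|---|---|---|---|
| 1 | $e^{-n}$ | arbitrarily fast | arbitrarily fast |
| 2 | $1/n$ | $o(n^{-r})$ | $e^{-n}$ |
| 3 | $1/n$ | $n^{-r}$ | $e^{-n}$ |
| 4 | $1/n$ | $o(1/n)$ | $o(1/n)$ |
| 5 | arbitrarily slow | arbitrarily slow | arbitrarily slow |

In cases 2 and 3, every added round gains a factor $n$, and no schedule of $o(n)$ rounds reaches the exponential rate (Theorem 2.2). In the other cases, rounds after the second leave the optimal rate unchanged.

### 1.6 Technical Challenges

There are two main difficulties. First, the earlier $o(1/n)$ algorithms end with a tournament among candidate classifiers, which costs a round. We instead make each candidate responsible for its own region, where it can be checked within the batch already being requested.

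Second, the absence of a copy is a qualitative property, and we need a rate from it. We show that it forces $K_\mu$ to become countable after a set of small measure is deleted. Compactness then shows that most points have labels determined by those of a random sample, whatever those labels turn out to be. The learner can exploit this before its first query.

## 2 Arbitrarily Fast Rates

**Theorem 2.1 (Hanneke et al., 2022).** *A class with no infinite Littlestone tree admits arbitrarily fast rates in one round.*

Their algorithm, reproduced in Figure 1 of Hanneke et al. (2024), selects all its queries from unlabeled data. For the converse, put $N(n)=(1+n/r)^r$.

**Theorem 2.2.** *If $\mathbb H$ has an infinite Littlestone tree, then $r$-round learning requires every rate $R$ with $R(n)N(n)\to0$. Here $r$ may depend on $n$.*

The proof is in Appendix B. Note that $N(n)=e^{o(n)}$ when $r=o(n)$.

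## 3 Polynomial Rates

The proofs for this section are in Appendix C.

### 3.1 The Two Obstructions

Call $\mu$ *almost countable* if, for every $\varepsilon>0$, there is a Borel set $B$ with $\mu(B)>1-\varepsilon$ on which $K_\mu$ has only countably many restrictions. Restrictions are counted modulo null sets.

**Theorem 3.1.** *Suppose that $\mathbb H$ has no infinite VCL tree and that some marginal is not almost countable. Then $\mathbb H$ contains a copy of $\mathbb T$ or of $\mathbb D$.*

The proof repeatedly splits a region and a family of concepts into two parts, so that each subfamily is constant on the opposite subregion. Unequal constants produce $\mathbb T$, and equal constants produce $\mathbb D$.

**Proposition 3.2.** *Any class containing a copy of $\mathbb D$ has an infinite star tree. The class $\mathbb D$ has finite VC dimension and contains no copy of $\mathbb T$.*

### 3.2 The Algorithm

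By a *partial class* we mean a set $G$ of finite labeled sequences that is closed under permuting and deleting entries. Its VC dimension is the largest length of a tuple all of whose labelings lie in $G$. Its *star number* is the largest length of a labeled tuple all of whose single flips lie in $G$. We say that $G$ *supports* $\mathrm P$ if every finite sample from $\mathrm P$ lies in $G$ almost surely.

**Lemma 3.3.** *Suppose that $\mathbb H$ has no infinite VCL tree. There are constants $d_t$, partial classes $G_t$ ($t\le n$) built from unlabeled points only, and an index $\hat t$ computed from $\lfloor n/4\rfloor$ random labeled points, with these properties.*

- *Every member of $G_t$ is consistent with $\mathbb H$, and $G_t$ has VC dimension at most $d_t$.*
- *For each realizable $\mathrm P$ there is a finite set $T$ such that, with probability at least $1-Ce^{-cn}$, we have $\hat t\in T$ and $G_t$ supports $\mathrm P$ for all $t\in T$.*

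*If $\mathbb H$ has no infinite star tree, we can also ensure that $G_t$ has star number at most $d_t$.*

Let $Q$ consist of $\lfloor n/2\rfloor$ fresh points. They are labeled in round 1 and used to compute $\hat t$. For all $t\le n$ in parallel, run the following with $k_t=\lfloor n/(4rt^2)\rfloor$, where $+$ denotes concatenation.

1. Let $D_0$ be the set of $x$ for which *some* labeling $S$ of $Q$ has both $S+(x,0)$ and $S+(x,1)$ in $G_t$. This step uses no labels.
2. In round $i=1,\dots,r$, draw $k_t$ points from $D_{i-1}$ and query them. Let $S_i$ consist of $Q$ and this run's draws so far, with their true labels. Put
$$D_i=\{x: S_i+(x,0)\in G_t\text{ and }S_i+(x,1)\in G_t\}.$$
3. At $x$, predict a label $y$ with $S_r+(x,y)\in G_t$, or $0$ if there is none. After a short draw, stop and predict in this way from $Q$ and the earlier draws.

The learner returns the classifier of run $\hat t$, or the constant $0$ if there is no such run. It uses at most $n$ labels.

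**Theorem 3.4.** *If $\mathbb H$ has no infinite star tree, this learner has expected error $O(n^{-r})$ for every realizable distribution. The expected error is $o(n^{-r})$ if the marginal is almost countable.*

### 3.3 Copies Rule Out Further Improvement

**Theorem 3.5.** *A class containing a copy of $\mathbb T$ requires rate $n^{-r}$ in $r$ rounds. A class containing a copy of $\mathbb D$ requires rate $1/n$ in one round. Both statements hold even if the marginal is known.*

## 4 Sublinear Rates

The proofs for this section are in Appendix D. The first lemma gives a classifier that may abstain, written $\bot$, and that eventually makes no errors.

**Lemma 4.1.** *Suppose that $\mathbb H$ has no infinite VCL tree, and let $0<\varepsilon<1$. From $m$ random labeled points and $m(m+1)$ unlabeled ones we can compute $g:\mathcal X\to\{0,1,\bot\}$ with the following property. For every realizable $(\mu,f)$, with probability tending to one,*
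$$\mu(g=1-f)=0\qquad\text{and}\qquad\mu(g=\bot)\le\varepsilon.$$

The learner does not know for which $\varepsilon$ this guarantee has already taken effect. The next lemma makes that knowledge unnecessary. Let $J=\lfloor\frac14\log_2n\rfloor$.

**Lemma 4.2.** *Suppose that $\mathbb H$ has no infinite VCL tree. Suppose that a learner spends at most $n/2$ labels to produce a partition $R_1,\dots,R_J$ of $\mathcal X$ and classifiers $g_j$ on $R_j$ such that*

- *$\mathbb E\mu(R_j)\le12\cdot4^{-j}$ for all $j\le J$;*
- *for each fixed $j$, the event $E_j=\{\mu(R_j\cap\{g_j\ne f\})>0\}$ has probability tending to zero.*

*Then one batch of at most $n/2$ more queries gives expected error $o(1/n)$. This batch depends only on the partition and on fresh unlabeled points.*

**Theorem 4.3.** *If $\mathbb H$ has no infinite VCL tree, a two-round learner achieves $o(1/n)$ on every realizable distribution. If the marginal is known and almost countable, one round suffices.*

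*Proof of Theorem 1.2.* Case 1 is Theorem 2.1. In case 2, Proposition 3.2 excludes a copy of $\mathbb D$, so every marginal is almost countable by Theorem 3.1. Theorems 3.4 and 2.2 then give the rate. Case 3 follows from Theorems 3.4 and 3.5. The upper bound in case 4 is Theorem 4.3. The lower bounds in cases 4 and 5 hold even with unlimited rounds (Hanneke et al., 2024, Theorems C.9 and D.11). The five conditions are exhaustive, and the five rates are mutually exclusive. ∎

*Proof of Theorem 1.3.* Theorems 3.1 and 4.3 show that (b) implies (a). If (b) fails, Theorem 3.5 gives the lower bound $1/n$, which the passive learner of Bousquet et al. (2021) attains. Finally, $\mathbb T$ and $\mathbb D$ are VC classes, and $\mathbb T$ has no infinite star tree. By Proposition 3.2, neither contains a copy of the other. ∎

## 5 Conclusion

We have determined the optimal universal rate of every class for every fixed number of rounds $r\ge2$. For one round with an unknown marginal, one case remains: classes with an infinite star tree, no infinite VCL tree, and neither copy. They achieve $1/n$ and require every fixed rate that is $o(1/n)$, but our one-round $o(1/n)$ learner for them uses the marginal.

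## A Preliminaries

Let $\Pi_m$ be the number of labelings that $\mathbb H$ induces on $m$ i.i.d. points from $\mu$. We use four published results.

1. If $\mathbb H$ is not $\mu$-Glivenko–Cantelli, there is a set $A$ of positive measure such that, for every $k$, almost every tuple in $A^k$ is shattered (Talagrand, 1987). In our setting the shattered tuples form an analytic set, so outer measures are unnecessary.
2. Uniform convergence under $\mu$ is equivalent to $\mathbb E\log\Pi_m=o(m)$ (Vapnik and Chervonenkis, 1971).
3. $\ln\mathbb E\Pi_m\le\mathbb E\log_2\Pi_m$ (Boucheron et al., 2000).
4. A countable class that is Glivenko–Cantelli for all marginals has finite $L_1(\mu)$ bracketing numbers for all $\mu$ (van Handel, 2013, Theorem 1.3).

**Lemma A.1.** *Suppose that $\mathbb H$ has no infinite VCL tree. For every $\mu$:*

- (a) *$\mathbb E\Pi_m=e^{o(m)}$.*
- (b) *For every $\varepsilon>0$, $K_\mu$ is a finite union of families, each of whose members coincide almost everywhere outside one set of measure at most $\varepsilon$. In particular, $K_\mu$ is compact.*

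*Proof.* Suppose that $\mathbb H$ is not Glivenko–Cantelli for some marginal. By result 1, an i.i.d. sequence from $A$ almost surely has all its initial segments shattered. Placing its next $\ell+1$ points at every node of depth $\ell$ gives an infinite VCL tree, a contradiction.

Results 2 and 3 now give (a). For (b), apply result 4 to a countable $L_1(\mu)$-dense subclass and take the closure of each bracket. ∎

## B Omitted Details from Section 2

Suppose that the possible labelings of a fixed pool form a chain under inclusion. A batch of $q$ queries then has at most $q+1$ possible answers. By induction on the rounds and the AM–GM inequality,

$$\text{an $r$-round learner has at most }\max_{q_1+\dots+q_r\le n}\prod_i(q_i+1)\le N(n)\text{ possible outputs.}\tag{1}$$

*Proof of Theorem 2.2.* Call a finite labeled sequence $\sigma$ *rich* if the concepts consistent with it have an infinite Littlestone tree.

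If $\sigma$ is rich and $x$ is any point, then $\sigma+(x,0)$ or $\sigma+(x,1)$ is rich. Indeed, either every finite path of the tree is consistent with $\sigma+(x,0)$, or some path is not. In the second case, the subtree below that path works for $\sigma+(x,1)$.

Fix a rich $\sigma$. Let $\mathbb H'$ be the set of all $g:\mathcal X\to\{0,1\}$ such that $\sigma+g|_F$ is rich for every finite $F$. By the preceding paragraph and compactness, every rich extension of $\sigma$ is consistent with $\mathbb H'$. So $\mathbb H'$ has infinite Littlestone dimension. By a theorem of Shelah and Hodges (see Alon et al., 2019), such a class contains arbitrarily long finite threshold patterns. Thus for every $k$ there are points $x_1,\dots,x_k$ such that
$$\sigma+\big(x_a,\mathbf 1[a>j]\big)_{a\le k}\quad\text{is rich for all }0\le j\le k.\tag{2}$$

We now use the sparse-level construction of Hanneke et al. (2024, Theorem C.9). Fix a learner, with $u\ge1$, and put $p_1=1/2$. Given $p_i$, choose $n_i$ larger than its predecessors with $R(n_i)\le p_i/k_i$, where $k_i=\lceil4N(n_i)\rceil$. Set $p_{i+1}=\min\{p_i/2,\,1/(8u(n_i))\}$.

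Starting from the empty sequence, apply (2) with $k_1,k_2,\dots$ in turn. At step $i$, continue with a uniformly random $j_i\in\{0,\dots,k_i\}$. Spread mass $p_i$ evenly over the labeled points of level $i$, and give any leftover mass to level 1. Every finite union of levels is consistent with $\mathbb H$, so the distribution is realizable.

Generate the pool for budget $n_i$ by drawing levels and positions independently of the path $(j_1,j_2,\dots)$. With probability at least $3/4$, no point is deeper than level $i$. Condition on such a draw and on $j_1,\dots,j_{i-1}$. The pool is then fixed, $j_i$ is uniform, and (1) applies. Each output is correct on all of level $i$ for at most one value of $j_i$. Hence
$$\Pr[\mathrm{er}(\hat h_{n_i})\ge R(n_i)]\ge\tfrac34\cdot\tfrac34.$$
Apply the reverse Fatou lemma to the conditional probabilities given the path. It yields a path with $\mathbb E\,\mathrm{er}(\hat h_{n_i})\ge R(n_i)/2$ infinitely often. ∎

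## C Omitted Details from Section 3

### C.1 Proof of Theorem 3.1

Fix a marginal $\mu$ that is not almost countable. For a Borel set $A$ and a family $U\subseteq K_\mu$, call $(A,U)$ *thin* if, for every $\varepsilon>0$, there is a Borel $B\subseteq A$ with $\mu(A\setminus B)<\varepsilon$ and $U|_B$ countable. Otherwise call the pair *thick*. By assumption, $(\mathcal X,K_\mu)$ is thick.

Thinness passes to subsets in either coordinate. It is preserved by countable unions in $A$, since countability of $U|_B$ is preserved by finite unions of the sets $B$. It is also preserved by countable unions in $U$: intersect sets $B_j$ chosen with tolerances $\varepsilon2^{-j}$.

Consequently, $A$ has a subset of maximal measure that is thin with $U$. Call its complement in $A$ the *core* of $(A,U)$. The core of a thick pair has positive measure, and all its subsets of positive measure are thick with $U$.

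A *split of type $(b_0,b_1)$* of $(A,U)$ consists of two thick pairs $(A_0,U_0)$ and $(A_1,U_1)$ such that:

- $A_0,A_1\subseteq A$ are disjoint, and $U_0,U_1\subseteq U$;
- every member of $U_i$ equals $b_i$ almost everywhere on $A_{1-i}$.

**Lemma C.1.** *For either bit $b$, every thick pair has a split with $b_0=b$.*

*Proof.* Replace $A$ by its core. The members of $U$ that equal $1-b$ almost everywhere on $A$ form a thin pair with $A$. So for some $\alpha>0$, the family $\{f\in U:\mu(A\cap\{f=b\})>\alpha\}$ is thick with $A$.

By Lemma A.1(b), this family has a subfamily $U_0$, thick with $A$, whose members coincide outside a set $D$ with $\mu(D)\le\alpha$. They therefore all equal $b$ on some set $A_1\subseteq A\setminus D$ of positive measure. Since $(A\setminus D,U_0)$ is thin, we may take the core $C$ of $(A,U_0)$ to lie inside $D$.

The pair $(A_1,U)$ is thick. By Lemma A.1(b) again, there is $U_1\subseteq U$, thick with $A_1$, whose members coincide outside a set of measure less than $\mu(C)$. On some $A_0\subseteq C$ of positive measure they all equal one constant $b_1$. Finally, $(A_0,U_0)$ is thick because $C$ is a core. ∎

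We now build thick pairs $(A_s,U_s)$ indexed by binary words. The children of each pair come from a split of it. There are two cases.

*Case I: every thick pair has a split with $b_0\ne b_1$.* Start from $(\mathcal X,K_\mu)$ and always use type $(1,0)$, exchanging the two parts if necessary. Put $c(s,t)=\mathbf 1[t>s]$, in the lexicographic order.

*Case II: some thick pair has no such split.* Start from that pair. A split of one of its subpairs is also a split of it. So by Lemma C.1, all its thick subpairs have splits of both types $(0,0)$ and $(1,1)$. At depth $\ell$, use type $(\ell\bmod2,\ell\bmod2)$. Put $c(s,t)=|s\wedge t|\bmod2$.

In both cases, for distinct words $s,t$ of equal length, all members of $U_s$ equal $c(s,t)$ almost everywhere on $A_t$.

The final marginal may be singular with respect to $\mu$, so we need these identities to hold pointwise. After creating depth $\ell$, and before splitting further, do the following.

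1. Replace every $A_t$ by the core of $(A_t,U_t)$.
2. For each $s$, choose $h_s\in\mathbb H$ within distance $2^{-\ell}\min_t\mu(A_t)$ of a member of $U_s$.
3. Delete from $A_t$ the points where $h_s\ne c(s,t)$ for some $s\ne t$. Positive measure remains.
4. Shrink $A_t$ to a compact subset of positive measure and diameter at most $2^{-\ell}$.

All pairs remain thick.

For $z\in\{0,1\}^{\mathbb N}$, let $x_z$ be the unique point of $\bigcap_\ell A_{z|\ell}$. The map $z\mapsto x_z$ is a continuous injection. Let $\nu$ be the image of the uniform measure, and let $\pi$ be the inverse map, extended by a constant. Then
$$h_{y|\ell}(x_z)=c(y|\ell,z|\ell)\qquad\text{whenever }z|\ell\ne y|\ell.$$
The excluded set has $\nu$-measure $2^{-\ell}$. So $h_{y|\ell}$ converges in $L_1(\nu)$ to $\mathbf 1[\pi\ge y]$ in Case I, and to $g_y\circ\pi$ in Case II. Case I gives a copy of $\mathbb T$ through binary expansion, and Case II gives a copy of $\mathbb D$. ∎

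### C.2 Proof of Proposition 3.2

Write $[w]$ for the set of sequences extending a word $w$.

*The star tree.* Given a copy of $\mathbb D$, choose points $x_w$ independently from $\mu(\cdot\mid\pi\in[w])$. Almost surely, for every eventually zero $y$, all finite sets of these points labeled by $g_y\circ\pi$ are consistent with $\mathbb H$.

Assign a word to each node of the tree, starting with the empty word. A node of depth $\ell$ with word $w$ carries the points $x_{w1^{2i}00}$ for $0\le i\le\ell$, all labeled $|w|\bmod2$. Its $i$th child has word $w1^{2i}01$. Any $y$ extending this word flips exactly the $i$th label, so we obtain an infinite star tree.

*The VC dimension.* Among $m$ given points, let $z$ have the longest common prefix with $y$. Then $|y\wedge z'|=\min\{|y\wedge z|,|z\wedge z'|\}$ for every other given point $z'$. The labeling is determined by $z$, its label, and the position of $|y\wedge z|$ among the numbers $|z\wedge z'|$. So there are at most $2m^2$ labelings.

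*No copy of $\mathbb T$.* Suppose that $(\mu,\pi)$ is such a copy in $\mathbb D$. Then $\mu$ is atomless, so $y\mapsto g_y$ is continuous into $L_1(\mu)$ and has closed image. Hence $\mathbf 1[\pi\ge\theta]=g_{y(\theta)}$ almost everywhere, for an injective map $\theta\mapsto y(\theta)$.

For some word $w$, both $[w0]$ and $[w1]$ contain infinitely many $y(\theta)$. We can therefore find $\theta_1<\theta_2<\theta_3<\theta_4$ with $y(\theta_1),y(\theta_2)$ in one of these sets, say $C$, and $y(\theta_3),y(\theta_4)$ in the other, $C'$.

Concepts indexed in $C$ agree outside $C$, so $\pi^{-1}[\theta_1,\theta_2)\subseteq C$ up to a null set. Likewise $\pi^{-1}[\theta_3,\theta_4)\subseteq C'$. Threshold $\theta_1$ labels the latter set $1$, and threshold $\theta_3$ labels the former set $0$. Both labels must equal $|w|\bmod2$, a contradiction. ∎

### C.3 Proof of Lemma 3.3

We use the following consequence of the VCL game (Bousquet et al., 2021, Lemmas 5.7 and 5.10). There is a universally measurable rule that assigns to each labeled sequence $a$ of length $t$ an integer $\tau\le t+1$ and a set $W_a$ of labeled $\tau$-tuples. There is also an estimator $\hat t$ based on $m$ random labeled points. They satisfy:

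- (i) Every unlabeled $\tau$-tuple has a labeling in $W_a$.
- (ii) For each realizable $\mathrm P$ there is a finite $T$ such that $\Pr[\hat t\notin T]\le Ce^{-cm}$, and $\Pr_{a\sim\mathrm P^t}[\mathrm P^\tau(W_a)>0]\le3/8$ for all $t\in T$.

If there is no infinite star tree, the star game strengthens (i): every labeled $\tau$-tuple can be moved into $W_a$ by flipping one label (Hanneke et al., 2024, Lemmas C.4 and C.5).

Take $n$ unlabeled blocks of length $t$. A sequence $S$ *avoids* $W_a$ if no $\tau$ of its entries, in any order, form a member of $W_a$. A block *allows* $S$ if $S$ avoids $W_a$ for some labeling $a$ of the block. Let $G_t$ consist of the sequences that are consistent with $\mathbb H$ and allowed by at least half the blocks.

Let $t\in T$. By Hoeffding's inequality, with probability at least $1-e^{-n/32}$, the true labelings of at least half the blocks give null sets $W_a$. In that event $G_t$ supports $\mathrm P$.

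By (i) and Sauer's lemma, a block allows at most $2^t(k+1)^t$ labelings of $k$ points. Double counting shows that $G_t$ contains at most twice as many. This bounds its VC dimension in terms of $t$.

In the star case, suppose that all single flips of a labeled $s$-tuple lie in $G_t$. Some block allows at least $s/2$ of them, so at least $s/2^{t+1}$ of them avoid a single $W_a$. If this number were at least $\tau$, restricting the tuple to $\tau$ of the corresponding positions would contradict the strengthened (i). Hence $s<2^{t+1}(t+1)$. ∎

### C.4 Proof of Theorem 3.4

A coordinate is *free* in $V\subseteq\{0,1\}^m$ if two members of $V$ differ in that coordinate only. The star number of $V$ is that of the partial class formed by its restrictions.

**Lemma C.2.** *Suppose that $\mathbb H$ has no infinite VCL tree and that $\mu$ is almost countable. Fix $s\ge1$. For $m$ i.i.d. points, let $F_m$ be the largest number of free coordinates in any family of $\mathbb H$-labelings of these points with star number at most $s$. Then $\mathbb EF_m=o(m)$.*

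*Proof.* Fix $\varepsilon>0$ and a set $B$ with $\mu(B)>1-\varepsilon$ on which $K_\mu$ has countably many restrictions $f_1,f_2,\dots$. Let $\rho(f,g)=\mu(B\cap\{f\ne g\})$, and let $\rho_m$ be its empirical version.

Put $\eta_j=\varepsilon2^{-j}/s$ and choose $h_j\in\mathbb H$ with $\rho(h_j,f_j)<\eta_j$. The open $\rho$-balls of radius $\eta_j$ around the $h_j$ cover $K_\mu$. By compactness, those with $j\le L$ suffice for some $L$.

The sets $B\cap\{h\ne h'\}$ induce at most $\Pi_m^2$ labelings. Hence $\rho_m\to\rho$ uniformly on $\mathbb H\times\mathbb H$, in probability. With probability tending to one, the deviation is at most $\eta_L$ and at most $2\varepsilon m$ points lie outside $B$. Assume this, and assume $1/m\le\eta_L$.

Let $V$ be a family as in the statement, and let $V_j$ consist of its members within $\rho_m$-distance $3\eta_j$ of $h_j$. Two members that differ in one coordinate lie in a common $V_j$.

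Fix $v\in V_j$. Choose a minimal set of members of $V_j$ whose differences from $v$ cover all coordinates in $B$ on which $V_j$ is not constant. By minimality, each chosen member has a coordinate that no other one covers. These coordinates form a star, so at most $s$ members were chosen. Each covers at most $6\eta_jm$ coordinates. Therefore
$$F_m\le2\varepsilon m+\sum_j6s\eta_jm\le8\varepsilon m.$$
Since $F_m\le m$ always, the lemma follows. ∎

Now fix $t\in T$, and write $s=d_t$ and $k=k_t$. Closure under deletion gives $D_i\subseteq D_{i-1}$. If $G_t$ supports $\mathrm P$, then almost surely the true label qualifies in step 3 for almost every $x$. The error of run $t$ is then at most $\mu(D_r)$.

Condition on $G_t$, on $Q$ and its labels, and on the draws before round $i$. Draw $k+1$ points from $D_{i-1}$. A point lies in the region $D_i$ defined by the other $k$ only if flipping its label gives a member of $G_t$. Such points form a star, so there are at most $s$ of them. By exchangeability, the conditional expectation of $\mu(D_i)$ is at most $\frac{s}{k+1}\mu(D_{i-1})$. Thus
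$$\mathbb E\mu(D_r)\le\Big(\frac{4rt^2d_t}{n}\Big)^r\,\mathbb E\mu(D_0).$$

Let $m=|Q|+1$. A fresh point belongs to $D_0$ exactly when its coordinate is free among the $G_t$-labelings of $Q$ and that point. By exchangeability, $\mathbb E\mu(D_0)\le\mathbb EF_m/m$. This is always at most $1$, and it tends to zero if $\mu$ is almost countable.

Sum over the finite set $T$. Add $O(n^{-r-1})$ for short draws and $Ce^{-cn}$ for the failure event of Lemma 3.3. ∎

### C.5 Proof of Theorem 3.5

Use the marginal of the copy, and choose the target's parameter $y$ uniformly at random.

For $\mathbb T$, condition on the pool and apply (1). Each of the at most $N=N(n)$ outputs has error below $1/(4N)$ only on a set of parameters of diameter at most $1/(2N)$. Hence $\Pr[\mathrm{er}\ge1/(4N)]\ge1/2$. By the reverse Fatou lemma, some fixed $y$ has expected error at least $1/(16N(n))$ infinitely often.

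For $\mathbb D$, choose $\ell$ with $4n\le2^\ell<8n$. Given the pool, the queries are fixed. With probability at least $3/4$, none lies in $C=\pi^{-1}[y|\ell]$. The answers then depend only on $y|\ell$. Given this prefix, the label of each point of $C$ takes its two values with probabilities $2/3$ and $1/3$.

It follows that the variable
$$\xi_n=2^\ell\mu\big(C\cap\{\hat h_n\ne g_y\circ\pi\}\big)\in[0,1]$$
has expectation at least $1/4$. By the reverse Fatou lemma, some fixed $y$ has expected error at least $1/(64n)$ infinitely often. ∎

## D Omitted Details from Section 4

### D.1 Proof of Lemma 4.1

Let $S$ be the labeled sample. Arrange the unlabeled points into tuples $Z_1,\dots,Z_m$ of length $m+1$. For a labeled sequence $S'$ and a tuple $z$, let $M(S',z)$ count the labelings of $z$ that, together with $S'$, are consistent with $\mathbb H$. Put
$$\Phi_k(S')=\frac1m\sum_iM(S',Z_i|k).$$

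Let $\hat k$ be the least $k\le m$ with $\Phi_{k+1}(S)\le(1+\varepsilon/4)\Phi_k(S)$, or $0$ if there is none. Call $b$ *plausible* at $x$ if $\Phi_{\hat k}(S+(x,b))\ge\Phi_{\hat k}(S)/2$. Set $g(x)=b$ if $b$ is the only plausible label, and $g(x)=\bot$ otherwise.

For the analysis, call a labeled tuple *persistent* if, together with a sample from $\mathrm P$ of any finite size, it is almost surely consistent with $\mathbb H$. For any other tuple, the probability of being consistent together with $S$ tends to zero. To see this, cut $S$ into independent blocks of a fixed size that witnesses non-persistence.

Let $M_\infty(z)$ count the persistent labelings of $z$, and let $\varphi_k$ be its mean over random $k$-tuples. The true labeling is almost surely persistent, so $1\le\varphi_k\le\mathbb E\Pi_k=e^{o(k)}$. Hence $\varphi_{k_0+1}<(1+\varepsilon/4)\varphi_{k_0}$ for some $k_0$.

Fix $k$. By Fubini's theorem, almost surely, for almost every $x$,
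$$\frac1m\sum_iM_\infty(Z_i|k)\ \le\ \Phi_k\big(S+(x,f(x))\big)\ \le\ \Phi_k(S).$$
The left side tends to $\varphi_k$ in probability. The expected gap between the two ends tends to zero by dominated convergence. So the right side also tends to $\varphi_k$ in probability.

Next, put
$$I_k=\int\big[\Phi_k(S+(x,0))+\Phi_k(S+(x,1))\big]\,d\mu(x).$$
We have $M(S+(x,0),z)+M(S+(x,1),z)=M(S,(z,x))$. Given $S$, both $I_k$ and $\Phi_{k+1}(S)$ are therefore averages of $m$ bounded i.i.d. variables with the same mean. Their difference tends to zero in probability.

Apply these facts to the finitely many $k\le k_0+1$, and write $\Phi=\Phi_{\hat k}(S)$. With probability tending to one, $\hat k\le k_0$, $\Phi>0$, and
$$I_{\hat k}\le(1+3\varepsilon/8)\Phi,\qquad\Phi_{\hat k}\big(S+(x,f(x))\big)\ge(1-\varepsilon/8)\Phi\quad\text{for almost every }x.$$
The true label is then plausible almost everywhere, so $g$ makes no errors. Subtracting gives
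$$\int\Phi_{\hat k}\big(S+(x,1-f(x))\big)\,d\mu(x)\le\varepsilon\Phi/2.$$
By Markov's inequality, the wrong label is plausible on a set of measure at most $\varepsilon$. ∎

### D.2 Proof of Lemma 4.2

Build the classes $G_t$ from fresh points. Query $\lfloor n/4\rfloor$ random points to compute $\hat t$. In the same batch, draw and query $k_j=\lfloor2^{-j}n/4\rfloor$ points from each $R_j$.

On $R_j$, use $g_j$ if it agrees with these $k_j$ labels. Otherwise use the one-inclusion predictor of $G_{\hat t}$ trained on them. For a partial class of VC dimension $d$ that supports the sampling distribution, this predictor has expected error at most $d/(k_j+1)$ (Haussler et al., 1994; Alon et al., 2021).

Condition on everything except the draws from the regions, and assume the good event of Lemma 3.3. Then $G_{\hat t}$ supports $\mathrm P(\cdot\mid R_j)$ whenever $\mu(R_j)>0$. Put $d=\max_{t\in T}d_t$.

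If $E_j$ does not occur, $g_j$ is kept and has no error on $R_j$. If it occurs and $g_j$ has conditional error $e$, then $g_j$ is kept with probability $(1-e)^{k_j}$. Since $e(1-e)^{k_j}\le1/(k_j+1)$, the expected error on $R_j$ is at most
$$\mathbf 1[E_j]\,\mu(R_j)\,\frac{d+1}{k_j+1}.$$

Short draws and the failure event contribute $O(Jn^{-2})$. Therefore
$$n\,\mathbb E\,\mathrm{er}\le4(d+1)\sum_{j\le J}2^j\min\{12\cdot4^{-j},\Pr[E_j]\}+o(1).$$
Each summand tends to zero and is at most $12\cdot2^{-j}$. The sum tends to zero by dominated convergence. ∎

### D.3 Proof of Theorem 4.3

*Two rounds.* Label $\lfloor n/2\rfloor$ random points in round 1. For each $j<J$, compute $g_j$ from them using Lemma 4.1 with $\varepsilon=4^{-j}$. If $g_j$ abstains on more than a fraction $2\cdot4^{-j}$ of $n$ fresh unlabeled points, replace it by the constant $0$. After this test,
$$\mathbb E\mu(g_j=\bot)\le2\cdot4^{-j}+n^{-1/2}\le3\cdot4^{-j}.$$
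For fixed $j$, the probability that $g_j$ is replaced or has positive error tends to zero.

Set $g_J\equiv0$, and let $R_j$ be the set of points where $j$ is the first index with $g_j\ne\bot$. Since $R_j\subseteq\{g_{j-1}=\bot\}$ for $j\ge2$, Lemma 4.2 applies. Its batch is round 2.

*One round.* Given an almost countable $\mu$, choose sets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ with $\mu(B_j)\ge1-4^{-j}$ and $K_\mu|_{B_j}$ countable. Fix an enumeration of each of these families. Put $R_j=B_j\setminus B_{j-1}$ for $j<J$, and $R_J=\mathcal X\setminus B_{J-1}$.

Query $\lfloor n/2\rfloor$ random points. For $j<J$, let $g_j$ be the first member of $K_\mu|_{B_j}$ that agrees with the labels observed in $B_j$. Set $g_J\equiv0$. For fixed $j$, only finitely many members precede $f|_{B_j}$, and all of them are eliminated with probability tending to one.

Lemma 4.2 therefore applies. The partition uses no labels, so the batch of that lemma can be submitted together with the random points. ∎
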